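# Combinatorial Blocking Bandits by Time Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial blocking bandits, a player repeatedly selects a feasible set of arms, and each selected arm then becomes unavailable for a random time. Atsidakou, Papadigenopoulos, Basu, Caramanis and Shakkottai showed that greedy play with an $(\alpha,\beta)$-oracle asymptotically earns an $\frac{\alpha\beta}{1+\alpha\beta}$ fraction of the optimum, and that its UCB variant has logarithmic regret against this fraction. We give a short, self-contained proof of both results. (i) We compare the player with an independent run of the optimal policy read backwards in time. The loss from blocking is then bounded by changing the order of one sum. (ii) We obtain both regret bounds from a single inequality by Cauchy–Schwarz. The proof also improves the constants, removes the additive term involving the maximum delay, and allows unbounded delays.

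## 1. Introduction

Blocking bandits (Basu et al., 2019) model actions that need time to recover after use. Atsidakou et al. (2021) introduced a general version, *Combinatorial Blocking Bandits with Stochastic Delays* (CBBSD), in which several arms are played together and the recovery times are random. Their main theorem (Theorem 7 there) bounds the approximate regret of a UCB algorithm. It builds on their guarantee for greedy play with known means (Theorem 6 there).

This paper reproves both theorems, for the same algorithms and with stronger conclusions. The only outside tools are the inequalities of Hoeffding and Cauchy–Schwarz. We do not revisit their hardness results.

### 1.1 Central Challenges and Main Contributions

**Model.** There are $k$ arms and $T$ rounds. The feasible sets are closed under taking subsets and have size at most $r$. An oracle finds an $\alpha$-approximately heaviest feasible set of free arms with probability at least $\beta$. Regret is measured against $\rho=\frac{\alpha\beta}{1+\alpha\beta}$ times the optimal expected reward. For delays at most $d_{\max}$, the regret bound of Atsidakou et al. is

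$$
\frac{1}{1+\alpha\beta}\min\Big\{48\sum_{i}\frac{r\ln T}{\Delta^i_{\min}},\ 14\sqrt{krT\ln T}\Big\}
+k\Big(2+\frac{\pi^2}{3}\Delta_{\max}\Big)+\mathcal O(d_{\max}k), \tag{1}
$$

where the gaps $\Delta^i_{\min}$ and $\Delta_{\max}$ are defined in Section 4.

**Challenge: The loss from blocking.** One has to bound what the optimal policy earns from arms that the player has blocked. The original proof replaces that policy by its average pulling rates. It then bounds each rate by the reciprocal of the mean delay, up to a boundary error. This error is the source of the term $\mathcal O(d_{\max}k)$.

**Contribution 1:** We pair round $t$ of the player with round $T+1-t$ of an independent optimal run. The expected number of conflicts on an arm is then a convolution that is symmetric in the two policies. Summing it in the other order shows that it is at most the player's expected number of pulls (Lemma 1). No pulling rates, moments of the delays, boundary estimates or couplings are needed. It follows that greedy is a $\rho$-approximation at every horizon (Theorem 1).

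**Challenge: The loss from learning.** The original proof introduces sampling thresholds and a truncated charging function. It proves two charging lemmas, one for each bound in (1), and the second bound also needs a tuned split into small and large gaps.

**Contribution 2:** We add up the confidence widths over the rounds in which the player errs. Two elementary constraints on the resulting pull counts give the two bounds (Lemma 4). In Theorem 2, the constants $48$ and $14$ become $24$ and $\sqrt{24}$, and the terms $2k$ and $\mathcal O(d_{\max}k)$ disappear.

### 1.2 Related Work

Basu et al. (2019) treat one arm per round with deterministic delays, and Papadigenopoulos and Caramanis (2021) treat matroid constraints. Our model and algorithms are those of Atsidakou et al. (2021). So is the plan of splitting the optimal reward between free and blocked arms and then reducing the regret to per-round gaps.

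The closest relative of Lemma 1 comes from online allocation of reusable resources. Gong et al. (2022) prove that the myopic policy is $\frac12$-competitive, with no additive loss, by coupling the usage times of the two policies. Baek and Wang (2023) use couplings to study approximately greedy policies, and the tutorial of Niazadeh and Udwani (2026) also uses a coupling at this step. Such a proof must specify how delays are reused, match conflicts to pulls, and check that both runs keep their distributions. The last check is delicate, since simply reusing the player's latest delay introduces bias. For example, if delays are uniform on $\{1,3\}$ and an arm is played whenever it is free, the latest delay drawn before round 3 equals $3$ with probability $3/4$.

Lemma 1 is the combinatorial form of the inequality behind these results. Our contribution is its proof by time reversal, which we have not seen elsewhere. That proof uses the fact that the feasible family is the same in every round, so it does not cover the adversarial arrivals that couplings handle.

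For combinatorial semi-bandits without blocking, Kveton et al. (2015) obtained tight regret bounds. Wang and Chen (2017) introduced the reverse amortization that Atsidakou et al. adapt. Our Lemma 3 is the usual concentration step (Chen et al., 2016), and summing confidence widths is the usual route to a gap-free bound. For the logarithmic bound we borrow the *self-bounding* idea from best-of-both-worlds analyses (Wei and Luo, 2018; Zimmert and Seldin, 2021). Here it performs the amortization of Wang and Chen once for the whole run, rather than round by round.

## 2. Preliminaries

Each arm $i\in[k]$ has in round $t$ a reward $X_{i,t}\in[0,1]$ and a delay $D_{i,t}\in\{1,2,\dots\}$. The law of this pair depends only on $i$, and $\mu_i=\mathbb E[X_{i,t}]$. Different rounds are independent, while the draws within a round may be correlated. All arms are free at the start. Playing $i$ in round $s$ earns $X_{i,s}$ and blocks $i$ in the rounds $t$ with $s<t<s+D_{i,s}$.

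Let $\mathcal I$ be the nonempty family of feasible sets, and let $r=\max_{S\in\mathcal I}|S|$. For a set of arms $F$ and weights $w\in\mathbb R^k_{\ge0}$, write

$$
\mathcal I(F)=\{S\in\mathcal I:S\subseteq F\},\qquad w(S)=\sum_{i\in S}w_i,\qquad \mathrm{opt}_w(F)=\max_{S\in\mathcal I(F)}w(S).
$$

In round $t$, a policy sees the set $F_t$ of free arms and plays some $A_t\in\mathcal I(F_t)$. The blocked arms are $B_t=[k]\setminus F_t$. We assume the two conditions of Atsidakou et al. throughout.

**Condition 1 (No anticipation).** Under every policy, including the optimal one, the draws of round $t$ are independent of the history up to and including the choice of $A_t$.

**Condition 2 (Heredity).** If $S\in\mathcal I$ and $S'\subseteq S$, then $S'\in\mathcal I$.

By Condition 1, the expected reward of a policy $\pi$ is $\mathrm{Rew}^\pi(T)=\sum_{t=1}^T\mathbb E[\mu(A_t)]$. Let $\mathrm{Rew}^*(T)$ be the expected reward of an optimal policy that knows $T$ and all the distributions. The *$\rho$-regret* of $\pi$ is

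$$
\mathrm{Reg}^\pi_\rho(T)=\rho\,\mathrm{Rew}^*(T)-\mathrm{Rew}^\pi(T),\qquad \rho=\frac{\alpha\beta}{1+\alpha\beta},
$$

where $\alpha,\beta\in(0,1]$ are the parameters of the following oracle.

**Definition 1 ($(\alpha,\beta)$-oracle).** On input $(F,w)$, the oracle returns some $S\in\mathcal I(F)$. The call *succeeds* if $w(S)\ge\alpha\,\mathrm{opt}_w(F)$. Given the past, each call succeeds with probability at least $\beta$. We write $\mathcal Q_t$ for the event that the call in round $t$ succeeds.

**Definition 2 (Gap).** For $S\in\mathcal I(F)$, let $\Delta(S,F)=\alpha\,\mathrm{opt}_\mu(F)-\mu(S)$. The gap of round $t$ is $\Delta_t=\Delta(A_t,F_t)$. It may be negative.

## 3. Full-Information Setting

Suppose first that the means are known.

**GREEDY-HEURISTIC:** In round $t$, play the oracle's answer to $(F_t,\mu)$.

**Theorem 1.** *For every $T\ge1$, GREEDY-HEURISTIC has expected reward at least $\frac{\alpha\beta}{1+\alpha\beta}\mathrm{Rew}^*(T)$.*

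We use two lemmas, both of which also serve in the bandit setting. The first contains all the reasoning about delays.

**Lemma 1 (Time reversal).** *Every policy $\pi$ satisfies*

$$
\mathrm{Rew}^*(T)\le \mathrm{Rew}^\pi(T)+\sum_{t=1}^T\mathbb E[\mathrm{opt}_\mu(F_t)].
$$

*Proof.* Run the optimal policy on an independent copy of the instance, and let $A^*_t$ and $B^*_t$ be its played and blocked sets. By Condition 2, $A^*_{T+1-t}\cap F_t\in\mathcal I(F_t)$, so

$$
\mu(A^*_{T+1-t})\le \mathrm{opt}_\mu(F_t)+\mu(A^*_{T+1-t}\cap B_t). \tag{2}
$$

Fix an arm $i$. For positive integers $s,u,v$, put

$$
a_s=\mathbb P(i\in A_s),\qquad q_u=\mathbb P(D_{i,1}>u),\qquad a^*_v=\mathbb P(i\in A^*_v).
$$

The arm is blocked in round $t$ exactly when it was played in some round $s<t$ with delay greater than $t-s$. At most one such $s$ exists, because a blocked arm cannot be played. Hence, by Condition 1,

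$$
\mathbb P(i\in B_t)=\sum_{s+u=t}a_sq_u,\qquad \mathbb P(i\in B^*_t)=\sum_{u+v=t}q_ua^*_v .
$$

Since the two runs are independent,

$$
\sum_{t=1}^T\mathbb P(i\in A^*_{T+1-t}\cap B_t)
=\sum_{s+u+v=T+1}a_s\,q_u\,a^*_v
=\sum_{s=1}^T a_s\,\mathbb P(i\in B^*_{T+1-s})
\le\sum_{s=1}^T a_s .
$$

Multiplying by $\mu_i$ and summing over $i$ gives $\sum_t\mathbb E[\mu(A^*_{T+1-t}\cap B_t)]\le\mathrm{Rew}^\pi(T)$. Now sum (2) over $t$ and take expectations. ∎

**Lemma 2.** *If $\pi$ plays in each round the oracle's answer for $F_t$, with weights determined by the past, then*

$$
(1+\alpha\beta)\,\mathrm{Reg}^\pi_\rho(T)\le\mathbb E\Big[\sum_{t=1}^T\mathbb I(\mathcal Q_t)\,\Delta_t\Big].
$$

*Proof.* The set $F_t$ is fixed before the call, and $\alpha\,\mathrm{opt}_\mu(F_t)=\mu(A_t)+\Delta_t$. Therefore

$$
\alpha\beta\,\mathbb E[\mathrm{opt}_\mu(F_t)]
\le\mathbb E[\mathbb I(\mathcal Q_t)\,\alpha\,\mathrm{opt}_\mu(F_t)]
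\le\mathbb E[\mu(A_t)]+\mathbb E[\mathbb I(\mathcal Q_t)\Delta_t].
$$

Multiplying Lemma 1 by $\alpha\beta$ and inserting this bound gives

$$
\alpha\beta\,\mathrm{Rew}^*(T)\le(1+\alpha\beta)\,\mathrm{Rew}^\pi(T)+\mathbb E\Big[\sum_{t=1}^T\mathbb I(\mathcal Q_t)\Delta_t\Big],
$$

which is the claim. ∎

*Proof of Theorem 1.* The oracle receives the true means, so $\Delta_t\le0$ on $\mathcal Q_t$. By Lemma 2, the $\rho$-regret is at most zero. ∎

## 4. Bandit Setting

**Bandit algorithm.** The means are now unknown. Let $T_{i,t}$ be the number of plays of arm $i$ in the first $t$ rounds, and let $\hat\mu_{i,t}$ be the average reward of these plays. In round $t$, the algorithm CBBSD-UCB plays the oracle's answer to $(F_t,\bar\mu_t)$, where

$$
\bar\mu_{i,t}=\min\Big\{\hat\mu_{i,t-1}+\sqrt{\frac{3\ln t}{2T_{i,t-1}}},\ 1\Big\},
$$

and $\bar\mu_{i,t}=1$ if $T_{i,t-1}=0$. All these indices are strictly positive.

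**Regret analysis.** By Lemma 2, it remains to bound the total gap of the rounds in which the oracle succeeds. We use the same instance parameters and the same concentration event as Atsidakou et al.

**Definition 3 (Extreme gaps).** Consider all pairs $(S,F)$ with $F\subseteq[k]$, $\emptyset\ne S\in\mathcal I(F)$ and $\Delta(S,F)>0$. Let $\Delta_{\max}$ be the largest gap of such a pair, or $0$ if there is none. Let $\Delta^i_{\min}$ be the smallest gap of such a pair with $i\in S$, or $\infty$ if there is none. Put $H=\sum_i1/\Delta^i_{\min}$.

**Definition 4 (Nice sampling).** Let $\mathcal N_t$ be the event that every arm $i$ played before round $t$ satisfies $|\hat\mu_{i,t-1}-\mu_i|\le\sqrt{3\ln t/(2T_{i,t-1})}$.

**Lemma 3.** $\mathbb P(\neg\mathcal N_t)\le 2k/t^2$.

The proof is a union bound and is given in Appendix A. The next lemma holds on every sample path.

**Lemma 4 (Self-bounding).** *Let $T\ge2$. Let $E$ be the set of rounds $t\le T$ in which $\mathcal Q_t$ and $\mathcal N_t$ hold and $\Delta_t>0$. Then $G=\sum_{t\in E}\Delta_t$ satisfies*

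$$
G\le\min\big\{24\,rH\ln T,\ \sqrt{24\,krT\ln T}\big\}.
$$

*Proof.* Put $c=\sqrt{6\ln T}$, so that $c\ge1$. On $\mathcal N_t$, every arm satisfies

$$
0\le\bar\mu_{i,t}-\mu_i\le \frac{c}{\sqrt{\max\{1,T_{i,t-1}\}}}.
$$

For $t\in E$ we thus have $\alpha\,\mathrm{opt}_\mu(F_t)\le\alpha\,\mathrm{opt}_{\bar\mu_t}(F_t)\le\bar\mu_t(A_t)$, and so

$$
\Delta_t\le\bar\mu_t(A_t)-\mu(A_t)\le\sum_{i\in A_t}\frac{c}{\sqrt{\max\{1,T_{i,t-1}\}}}. \tag{3}
$$

Let $n_i$ be the number of rounds of $E$ in which $i$ is played. In the rest of the proof, sums over $i$ run over the arms with $n_i\ge1$. Before the $j$-th of its $n_i$ rounds, arm $i$ has been played at least $j-1$ times. Summing (3) over $E$ therefore gives

$$
G\le c\sum_i\Big(1+\sum_{s=1}^{n_i-1}\frac1{\sqrt s}\Big)\le c\sum_i\Big(2+\int_1^{n_i}\frac{dx}{\sqrt x}\Big)=2c\sum_i\sqrt{n_i}. \tag{4}
$$

Each round $t\in E$ uses at most $r$ arms, and each of them has $\Delta^i_{\min}\le\Delta_t$. Hence

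$$
\sum_i n_i\Delta^i_{\min}\le rG\qquad\text{and}\qquad\sum_i n_i\le rT.
$$

By Cauchy–Schwarz, the first constraint gives $(\sum_i\sqrt{n_i})^2\le H\cdot rG$, and the second gives $(\sum_i\sqrt{n_i})^2\le k\cdot rT$. Squaring (4) yields

$$
G^2\le 24\ln T\cdot\min\{rHG,\ krT\},
$$

and both bounds follow. ∎

**Theorem 2.** *For every $T\ge2$, the $\frac{\alpha\beta}{1+\alpha\beta}$-regret of CBBSD-UCB is at most*

$$
\frac1{1+\alpha\beta}\left(\min\Big\{24\sum_{i}\frac{r\ln T}{\Delta^i_{\min}},\ \sqrt{24\,krT\ln T}\Big\}+\frac{\pi^2}{3}\,k\,\Delta_{\max}\right).
$$

*Proof.* Suppose that $\mathcal Q_t$ holds and $\Delta_t>0$. Then $\mathcal I(F_t)$ contains a nonempty set. The indices are positive, so the successful call returns $A_t\neq\emptyset$, and hence $\Delta_t\le\Delta_{\max}$. Such a round lies in $E$ unless $\mathcal N_t$ fails. Therefore

$$
\sum_{t=1}^T\mathbb I(\mathcal Q_t)\Delta_t\le G+\Delta_{\max}\sum_{t=1}^T\mathbb I(\neg\mathcal N_t).
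$$

Lemma 4 bounds $G$. By Lemma 3, the last sum has expectation at most $\sum_{t\ge1}2k/t^2=\pi^2k/3$. Lemma 2 completes the proof. ∎

For $T\ge2$, Theorem 2 implies (1) term by term. For $T=1$, the regret is at most $k$, which the term $2k$ in (1) covers. Both regret bounds of Atsidakou et al. thus hold at every horizon, with no dependence on the delay distributions.

## A. Bandit Setting: Omitted Proof

*Proof of Lemma 3.* Hoeffding's inequality (1963) states that the average of $s$ i.i.d. variables in $[0,1]$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2s\varepsilon^2}$.

List the rewards observed from arm $i$ in order, and extend the list with fresh samples after its last play. Each play is decided before its reward is drawn (Condition 1), so this list is i.i.d. with mean $\mu_i$.

If $\mathcal N_t$ fails, then for some arm $i$ and some $1\le s<t$, the average of the first $s$ entries differs from $\mu_i$ by more than $\sqrt{3\ln t/(2s)}$. Each such event has probability at most $2t^{-3}$, and there are fewer than $kt$ of them. ∎
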